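# Beating binary search for inverse minimum cost flows under the bottleneck-type Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tayyebi and Aman solved the inverse minimum cost flow problem under the bottleneck-type weighted Hamming distance by a linear search over shortest path problems, and later by a binary search. Suppose that the costs and modification bounds are integers and that the costs have absolute value at most $C$. On a network with $n$ nodes and $m$ arcs, binary search then uses $O(\log(nC)\log n)$ cost scaling steps. We show that $O(\log(nC)\log\log n)$ steps suffice. This gives expected time $O((m+n\log\log n)\log n\,(\log\log n)^2\log(nC))$, and the same saving for deterministic algorithms. For deterministic searches in an abstract black-box model, the remaining overhead is optimal up to a triply logarithmic factor. For real data, we find in deterministic time $O(nm+n^2\log n)$ an optimal solution whose set of modified arcs is inclusion-minimal.

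*Keywords:* Combinatorial optimization; Minimum cost flow problem; Inverse problem; Hamming distance; Cost scaling

## 1. Introduction

Consider a connected network $N(V,A,\mathbf u,\mathbf c)$ with nodes $V=\{1,\dots,n\}$, a set $A$ of $m$ arcs, capacities $\mathbf u$, costs $\mathbf c$ and supplies $b(i)$. There are no loops or parallel arcs, so $n-1\le m<n^2$. Its minimum cost flow problem is

$$
\begin{aligned}
\min\ &\sum_{(i,j)\in A}c_{ij}x_{ij},\\
&\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b(i)\quad\forall i\in V,\\
&0\le x_{ij}\le u_{ij}\quad\forall (i,j)\in A.
\end{aligned}\tag{1}
$$

Given a feasible flow $\mathbf x^0$, the inverse minimum cost flow (IMCF) problem asks for new costs, within prescribed bounds, under which $\mathbf x^0$ is optimal. Under the bottleneck-type weighted Hamming distance, each arc carries a penalty, and the largest penalty of a modified arc is minimized.

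Jiang, Liu, Wu, and Yao (2010) proposed an algorithm for this problem. Tayyebi and Aman (2014) showed that it can fail and replaced it by a linear search over the penalties. Each trial is a negative cycle test, so their method takes $O(nm^2)$ time with the Bellman–Ford algorithm. Binary search needs only $O(\log n)$ tests (Tayyebi & Aman, 2018). Bérczi, Mendoza-Cadena, and Varga (2023) studied the same objective for general combinatorial problems.

The test itself has since become much faster. For integer data, it takes near-linear time (Bernstein, Nanongkai, & Wulff-Nilsen, 2022). The best published bounds known to us are the randomized one of Li, Mowry, and Rao (2025) and the deterministic one of Duong (2026). Both algorithms perform $O(\log(nC))$ scaling steps, where $C=\max\{1,\max_a|c_a|\}$. The incremental algorithm of Chen, Kyng, Liu, Meierhans, and Probst Gutenberg (2024) avoids binary search, but its overhead is superpolylogarithmic.

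In this note, we interleave the search with the scaling. For integer costs and bounds, the entire IMCF problem then needs only $O(\log\log n)$ times as many scaling steps as a single optimality test (Theorem 4.2). With $m'=m+n\log\log n$, the running times are as follows.

| Integer data | Binary search with the tests above | This note |
|---|---|---|
| Expected | $O(m'\log^2 n\,\log\log n\,\log(nC))$ | $O(m'\log n\,(\log\log n)^2\log(nC))$ |
| Deterministic | $O(m'\log^3 n\,\log(nC))$ | $O(m'\log^2 n\,\log\log n\,\log(nC))$ |

The scaling step is used as a black box, so a faster step would benefit in the same way. We also prove a nearly matching lower bound for deterministic searches in an abstract black-box model (Theorem 6.1).

For real data, binary search with the algorithm of Hair, Li, Li, and Zhang (2026) takes randomized time $m^{1+o(1)}$. We do not improve that bound. Instead, we strengthen the output: in deterministic time $O(nm+n^2\log n)$, we find an optimal solution whose set of modified arcs is inclusion-minimal (Theorem 5.3). With fast $(\min,+)$ matrix products, such a solution can also be found in truly subcubic time.

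Several ingredients come from earlier work. The reduction to negative cycle tests is essentially that of Tayyebi and Aman (2014), and the scaling framework goes back to Goldberg (1995). Our search backtracks in a tree, as does the noisy search of Feige, Raghavan, Peleg, and Upfal (1994). Its schedule resembles the restart sequence of Luby, Sinclair, and Zuckerman (1993). Gabow and Tarjan (1988) used multiway splitting with incremental tests for bottleneck problems. Orlin and Ahuja (1992) and Bringmann, Cassis, and Fischer (2023) combined scaling with a search for a uniform shift of all lengths. In our problem, the search parameter changes individual lengths by unrelated amounts.

## 2. Problem definition

In this section, we formulate the IMCF problem and reduce it to finding a threshold. Logarithms have base two.

For each arc $a$, let $w_a\ge0$ be its penalty and let $p_a,q_a\in[0,\infty]$ be its modification bounds. The problem is

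$$
\begin{aligned}
\min\ &\max_{a\in A}\ w_aH(d_a,c_a),\\
&\mathbf x^0\text{ is optimal for (1) with the cost vector }\mathbf d,\\
&-p_a\le d_a-c_a\le q_a\quad\forall a\in A,
\end{aligned}\tag{2}
$$

where $H(d_a,c_a)$ is $1$ if $d_a\ne c_a$ and $0$ otherwise.

An arc $a=(i,j)$ contributes to the residual network a *forward* arc $(i,j)$ of cost $c_a$ if $x_a^0<u_a$, and a *backward* arc $(j,i)$ of cost $-c_a$ if $x^0_a>0$. Given lengths $\ell$ and a potential $\pi\in\mathbb R^V$, the reduced length of $(i,j)$ is $\ell_{ij}-\pi_i+\pi_j$. A potential is *feasible* if all reduced lengths are nonnegative.

**Lemma 2.1** (Ahuja, Magnanti, & Orlin, 1993). *A network has a feasible potential if and only if it has no negative cycle. A feasible flow is optimal if and only if its residual network has no negative cycle.*

Call $F\subseteq A$ *sufficient* if some feasible solution of (2) modifies only arcs of $F$. Supersets of sufficient sets are sufficient. Define lengths $\ell^F$ on the residual network as follows. The forward and backward arcs of $a$ have lengths $c_a+q_a$ and $-c_a+p_a$ if $a\in F$, and lengths $c_a$ and $-c_a$ otherwise.

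**Lemma 2.2** (cf. Tayyebi & Aman, 2014). *A set $F$ is sufficient if and only if $\ell^F$ has no negative cycle. A feasible potential for $\ell^F$ yields, in $O(m)$ time, a feasible solution of (2) that modifies only arcs of $F$.*

**Proof.** If $\mathbf d$ is feasible and modifies only arcs of $F$, its residual costs are at most $\ell^F$. Hence $\ell^F$ has no negative cycle.

Conversely, let $\pi$ be feasible for $\ell^F$. For $a=(i,j)$, put $\tau_a=\pi_i-\pi_j$. Set $d_a=\tau_a$ if the forward arc exists and $\tau_a>c_a$, or if the backward arc exists and $\tau_a<c_a$. Otherwise, set $d_a=c_a$. Feasibility of $\pi$ shows that $\mathbf d$ respects the bounds and agrees with $\mathbf c$ outside $F$. Moreover, $d_a\ge\tau_a$ when the forward arc exists, and $d_a\le\tau_a$ when the backward arc exists. By Lemma 2.1, $\mathbf x^0$ is optimal for $\mathbf d$. ∎

All lengths are at least $-C$, so an arc of length at least $(n-1)C$ lies on no negative simple cycle. Replacing every bound above $nC$ by $nC$ therefore preserves the sufficient sets. We assume that this has been done.

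Sort the arcs as $a_1,\dots,a_m$ by nondecreasing penalty. Put $A_t=\{a_1,\dots,a_t\}$ and $\ell^t=\ell^{A_t}$. Then

$$\ell^0\le\ell^1\le\dots\le\ell^m.\tag{3}$$

Call the threshold $t$ *feasible* if $A_t$ is sufficient. Problem (2) is feasible exactly when $m$ is feasible. In that case, let $t^*$ be the least feasible threshold. If $t^*>0$, every feasible solution modifies an arc of index at least $t^*$. Thus any feasible solution that modifies only arcs of $A_{t^*}$ is optimal, and it suffices to find $t^*$ and a feasible potential for $\ell^{t^*}$.

## 3. A search technique

In this section, we find the least feasible threshold when the feasibility test proceeds in stages.

Let the thresholds be $0,\dots,M$, and suppose that every threshold above a feasible one is feasible. A *staged test of depth $D$* consists of *certificates*, each with a level in $\{0,\dots,D\}$, and a subroutine Advance, with the following properties.

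- **(P1)** A level-0 certificate valid for all thresholds is given. A certificate valid for $t$ is valid for every larger threshold.
- **(P2)** If a level-$D$ certificate is valid for $t$, then $t$ is feasible.
- **(P3)** Given $t$ and a certificate of level $k<D$ valid for $t$, Advance either *succeeds* and returns a level-$(k+1)$ certificate valid for $t$, or *fails*. It fails only if $t$ is infeasible.

An infeasible threshold may pass many stages before it fails.

**Example 3.1.** An increasing linear search can keep its certificate after each failure, so it makes $O(D+M)$ calls. Binary search does not gain in this way. If all thresholds are feasible, each trial is smaller than all previous ones, and (P1) does not allow their certificates to be reused. It then makes $\Theta(D\log M)$ calls.

Our search moves to smaller thresholds before the current test is complete, and checks these decisions at geometrically spaced intervals.

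For an integer $t\ge0$, let $\beta(t)$ be the highest level returned so far by a call with threshold at most $t$, or $0$ if there is none. This quantity is nondecreasing both in $t$ and over time. To *advance* $t$ means to call Advance with $t$ and a stored certificate of level $\beta(t)$ valid for $t$. A success increases $\beta(t)$ by one.

Choose integers $g\ge2$ and $h\ge1$ with $g^h>M$. Let $R$ be the least power of two with $R\ge2h$, and let $\rho(s)$ be the largest power of two dividing $s$. The algorithm maintains integers $lo$ and $r$. The symbol $hi$ always denotes $lo+g^r-1$.

**Algorithm 1.**

**Step 1:** Advance $M$ until $\beta(M)=D$. If a call fails, stop: no threshold is feasible. Otherwise, set $lo=0$.

**Step 2:** Begin a *phase*: set $o=lo$, $r=h$ and $s=1$.

**Step 3:** Begin *round* $s$: if $r>0$, decrease $r$ by one.

**Step 4:** Advance $hi$ repeatedly until $\beta(hi)=D$ or $g\rho(s)$ calls of this round have succeeded. After each failure, set $lo=hi+1$ and let $r$ be the largest integer such that $g^r$ divides $lo-o$.

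**Step 5:** If $s<R$, increase $s$ by one and go to Step 3.

**Step 6:** If $\beta(lo)=D$, stop and output $lo$. Otherwise, go to Step 2.

After Step 1, we have $\beta(t)=D$ for all $t\ge M$. Hence Step 4 calls Advance only with thresholds below $M$, and $lo\le M$ throughout.

To describe a phase, take the complete $g$-ary tree of intervals with root $[o,o+g^h-1]$, in which each interval is split into $g$ equal parts. The *current interval* $[lo,hi]$ is always a node of this tree. Step 3 descends to its first child, unless it is a leaf. A failure moves to the largest node beginning at $hi+1$. This node exists because the root contains $M$.

**Lemma 3.2.** *A phase makes at most $gR(2+\frac12\log R)$ calls.*

**Proof.** The number of successes is at most

$$g\sum_{s=1}^R\rho(s)=gR\left(1+\tfrac12\log R\right).$$

A failure moves to a child, other than the first, of a proper ancestor of the current interval. By induction, Step 3 has descended from every proper ancestor of the current interval. There are at most $R$ descents, and different failures lead to different nodes because $lo$ increases. Hence there are at most $(g-1)R$ failures. ∎

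The next lemma shows that rounds spent in a wrong part of the tree still make progress, because their certificates remain valid for all surviving thresholds.

**Lemma 3.3.** *If a phase ends with $\beta(lo)<D$, then it increases $\beta(lo)$ by at least $gR/4$.*

**Proof.** Write $B$ for the current value of $\beta(lo)$. It never decreases, and it stays below $D$ throughout the phase. Let $z$ be the final value of $lo$ in the phase. No call fails while the current interval contains $z$, since $lo$ would then exceed $z$.

We divide the rounds into consecutive blocks. At the start of each block, the current interval $I$ contains $z$. For the first block, $I$ is the root.

*Case 1: $I=\{z\}$.* The block is a single round. Its calls succeed and have $hi=lo$, so $B$ increases by at least $g$.

*Case 2: $I$ is not a leaf.* Let $J$ be the child of $I$ containing $z$. We claim that $J$ becomes current. This is immediate if $J$ is the first child. Otherwise, the search descends to the first child and remains within the children preceding $J$ as long as $lo<\min J$. Indeed, a node entered after a failure begins inside $I$ but not at its left end, so it is a proper descendant of $I$. Since $lo$ eventually reaches $z$, some failure sets $lo=\min J$, and this makes $J$ current.

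End the block with the round in which $J$ becomes current. No later call of that round fails, so the block ends at $J$.

Suppose that the block has $y+1$ rounds and starts with $B=B_0$. We show that it increases $B$ by at least $gy/2$. We may assume $y\ge1$. The first $y$ round numbers of the block include a multiple $s$ of $2^{\lfloor\log y\rfloor}$, and then $\rho(s)>y/2$.

When Step 4 of round $s$ begins, $\beta(hi)\ge B_0$. During that step, $hi$ does not decrease, and every success increases $\beta(hi)$ by one. Thus the value $t$ of $hi$ at the end of the round satisfies

$$\beta(t)\ge\min\{D,\ B_0+gy/2\}.$$

Since $J$ has not yet become current, $t<\min J$. At the end of the block, $lo=\min J>t$, and so $B\ge\beta(t)$. As $B<D$, it follows that $B\ge B_0+gy/2$.

Each block of Case 2 descends one level in the tree, so there are at most $h$ such blocks. Summing over all blocks, the increase in $B$ is at least $g(R-h)/2\ge gR/4$. ∎

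**Theorem 3.4.** *For any staged test of depth $D$, Algorithm 1 finds the least feasible threshold, or reports that there is none, with $O((D+gh)\log(2h))$ calls. In particular, for $M\ge4$,*

$$O\big((D+\log M)\log\log M\big)$$

*calls suffice.*

**Proof.** By (P3), all thresholds below $lo$ are infeasible. By (P2), the output is feasible. Lemma 3.3 bounds the number of phases by $1+4D/(gR)$. By Lemma 3.2, the number of calls is at most

$$D+(4D+gR)\left(2+\tfrac12\log R\right).\tag{4}$$

Since $R<4h$, the first bound follows. For the second, take $g=2$ and $h=\lceil\log(M+1)\rceil$. ∎

Expression (4) also bounds the number of rounds. If the best certificate returned for each threshold is stored, the bookkeeping takes $O(M)$ time per call or round.

## 4. Integer data

In this section, we apply Algorithm 1 to cost scaling. We use the word-RAM model of the cited shortest path algorithms. The penalties are only compared with one another.

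Let $W\ge2$ be a power of two. A *scaling step* receives a network with $n$ nodes, $O(m)$ arcs and integer lengths at least $-W$. It returns either a negative cycle or a potential under which all reduced lengths are at least $-W/2$.

**Lemma 4.1** (Li, Mowry, & Rao, 2025, Section 3; Duong, 2026, Sections 2–5). *A scaling step can be performed by a Las Vegas algorithm in $O(m'\log n\log\log n)$ expected time, and by a deterministic algorithm in $O(m'\log^2n)$ time.*

We may assume that the returned potential is integral, with entries of absolute value at most $nW$. Indeed, one run of Dijkstra's algorithm with an integer priority queue replaces it, in $O(m')$ time, by shortest path labels for the lengths increased by $W/2$.

**Theorem 4.2.** *Suppose that the costs are integers and that each modification bound is an integer or infinite. Then problem (2) can be solved, or shown to be infeasible, with $O(\log(nC)\log\log n)$ scaling steps and $O(m'\log(nC)\log\log n)$ additional time. Consequently, it can be solved by a Las Vegas algorithm in expected time*

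$$O\big(m'\log n\,(\log\log n)^2\log(nC)\big),$$

*and by a deterministic algorithm in time*

$$O\big(m'\log^2 n\,\log\log n\,\log(nC)\big).$$

**Proof.** Put $M=m$ and $D=\lceil\log(2nC)\rceil$. Define a level-$k$ certificate valid for $t$ to be an integer potential $\pi$ satisfying

$$2n\,\ell^t_{ij}-\pi_i+\pi_j\ge-2^{D-k}\tag{5}$$

on every residual arc.

The zero potential is a level-0 certificate for all thresholds. Together with (3), this proves (P1).

For $k=D$, summing (5) around a simple cycle shows that its $\ell^t$-length is at least $-1/2$. This length is an integer, so it is nonnegative. This proves (P2).

To implement Advance, apply a scaling step with $W=2^{D-k}$ to the lengths on the left side of (5). A negative cycle for these lengths is negative for $\ell^t$, so it proves that $t$ is infeasible. Otherwise, adding the returned potential to $\pi$ gives a level-$(k+1)$ certificate. This proves (P3). All certificates have entries of absolute value $O(n2^D)$, so all numbers have $O(\log(nC))$ bits.

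Since $\log m=O(D)$, Theorem 3.4 finds $t^*$, or detects infeasibility, with $O(D\log\log n)$ calls. One ordinary run of the scaling algorithm then gives a feasible potential for $\ell^{t^*}$ in $O(D)$ further steps. Lemma 2.2 converts it into an optimal solution. Sorting takes $O(m\log n)$ time, and each call or round needs $O(m')$ additional time. Lemma 4.1 gives the stated running times. ∎

## 5. Real data and minimal modifications

In this section, the data are arbitrary real numbers. The objective of (2) does not discourage unnecessary changes to arcs of small penalty. We therefore call a feasible solution *minimal* if no feasible solution modifies a proper subset of the arcs that it modifies.

We use the following standard update; see Karczmarz (2021) for a fully dynamic version.

**Lemma 5.1.** *Suppose that all arcs of negative reduced length under $\pi$ leave a single node $v$. Then a negative cycle or a feasible potential can be found in $O(m+n\log n)$ time.*

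**Proof.** Let $\bar\ell$ denote the reduced lengths. Delete the arcs entering $v$ and compute the $\bar\ell$-distances $\delta$ from $v$. Dijkstra's algorithm applies because only arcs leaving the source can be negative. If $\delta_i+\bar\ell_{iv}<0$ for a deleted arc, we obtain a negative cycle.

Otherwise, $\delta_j\le\delta_i+\bar\ell_{ij}$ on every arc. Put $\mu_i=\min\{0,\delta_i\}$. If $\delta_i\le0$, then $\mu_j\le\mu_i+\bar\ell_{ij}$ follows at once. If $\delta_i>0$, then $i\ne v$, and the same inequality follows from $\bar\ell_{ij}\ge0$. Hence $\pi-\mu$ is feasible. ∎

**Lemma 5.2.** *Let $F$ be sufficient, let $\operatorname{dist}$ denote distance under $\ell^F$, and let $a=(i,j)\in F$. Then $F\setminus\{a\}$ is sufficient if and only if*

$$
\begin{aligned}
c_a+\operatorname{dist}(j,i)&\ge0\quad\text{when the forward arc of $a$ exists},\\
-c_a+\operatorname{dist}(i,j)&\ge0\quad\text{when the backward arc of $a$ exists}.
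\end{aligned}\tag{6}
$$

**Proof.** Removing $a$ from $F$ increases no length, so a violation of (6) gives a negative closed walk. Conversely, assume (6). The only simple cycle using two residual arcs of $a$ has new length zero. A simple cycle using exactly one is nonnegative by (6). All other cycles keep their lengths. Now apply Lemma 2.2. ∎

**Theorem 5.3.** *For real data, a minimal optimal solution of (2) can be found, or infeasibility detected,*

*(a) deterministically in $O(nm+n^2\log n)$ time;*

*(b) in $O(n^\alpha\log^2n)$ time, given an $O(n^\alpha)$-time algorithm, with $\alpha>2$, for the $(\min,+)$ product of real $n\times n$ matrices.*

**Proof.** In both parts, we first find $t^*$ and set $F=A_{t^*}$. We then examine each arc of $F$ once, removing it if (6) holds for the current $F$. An arc that cannot be removed when examined cannot be removed later. Hence the final $F$ is an inclusion-minimal sufficient set. The solution given by Lemma 2.2 is therefore minimal, and it is optimal because $F\subseteq A_{t^*}$. It remains to find $t^*$ and to choose an efficient order of examination.

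(a) Define a level-$k$ certificate valid for $t$ to be a potential under which all residual arcs leaving nodes $1,\dots,k$ have nonnegative reduced $\ell^t$-length. Properties (P1) and (P2) hold with $D=n$. For (P3), apply Lemma 5.1 to the arcs leaving nodes $1,\dots,k+1$. Since $m<n^2$, Theorem 3.4 applies with $g=n$ and $h=2$. It gives $t^*$ and a feasible potential after $O(n)$ calls.

We maintain a feasible potential for $\ell^F$, so distances to or from a node take one run of Dijkstra's algorithm. Arcs with no residual arc are removed immediately.

Next, examine the arcs with two residual arcs, grouped by their tail $i$. For each group, compute the distances to and from $i$. Suppose that $a=(i,j)$ is removed.

If $\operatorname{dist}(i,j)+\operatorname{dist}(j,i)=0$ before the removal, then (6) gives $c_a=\operatorname{dist}(i,j)=-\operatorname{dist}(j,i)$. No distance changes, and the potential remains feasible.

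Otherwise, restore the potential by applying Lemma 5.1 to each of the two shortened arcs in turn, and recompute the distances to and from $i$. Such a removal merges classes of the equivalence relation defined by $\operatorname{dist}(v,y)+\operatorname{dist}(y,v)=0$. Classes never split, because distances only decrease and no negative cycle arises. Hence this case occurs at most $n-1$ times.

Finally, examine the arcs with exactly one residual arc, grouped by the tail $v$ of that residual arc. Condition (6) needs only distances to $v$. These do not change within the group, since a simple path ending at $v$ uses no arc leaving $v$. One distance computation therefore decides the whole group, and one application of Lemma 5.1 restores the potential.

Altogether, we use $O(n)$ runs of Dijkstra's algorithm, each taking $O(m+n\log n)$ time.

(b) Repeated squaring detects a negative cycle or computes all distances in $O(n^\alpha\log n)$ time. Binary search thus finds $t^*$ within the stated bound. Add isolated nodes so that $n$ is a power of two.

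We use a recursive procedure whose input consists of two node sets $I,J$ of equal size $r$ and the current distances between the nodes of $I\cup J$. It examines all arcs of $F$ from $I$ to $J$. If $r=1$, it applies (6). Otherwise, it halves both sets and processes the four pairs of halves in turn.

After each recursive call, it updates the distances on $I\cup J$. Every arc shortened by that call has both ends in $I\cup J$. The new distances are therefore those of the network on $I\cup J$ consisting of the shortened arcs and of arcs representing the old distances. Repeated squaring computes them, so the running time satisfies

$$T(r)=4T(r/2)+O(r^\alpha\log r)=O(r^\alpha\log r).$$

Start with $I=J=V$. At the end, $\pi_i=\min_j\operatorname{dist}(i,j)$ is a feasible potential. ∎

A deterministic $(\min,+)$ algorithm with $\alpha<3$ is given by Barouch Essayag and Zabokritskiy (2026), so part (b) is truly subcubic.

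**Remark 5.4.** An almost-linear algorithm for minimal solutions would decide in $n^{2+o(1)}$ time whether a digraph $G$ with nonnegative lengths has diameter less than a given $\theta$. To see this, use the lengths as costs. For each node $v$, add nodes $v',v''$ and zero-cost arcs $(v',v)$ and $(v,v'')$. Add the set $Q$ of all arcs $(v'',y')$, each of cost $-\theta$. Take zero supplies, $\mathbf x^0=0$, unit capacities and equal penalties. Put $q_a=\infty$ on $Q$, and let all other bounds be zero. Then $Q$ is sufficient, and $Q\setminus\{(v'',y')\}$ is sufficient exactly when $\operatorname{dist}_G(y,v)\ge\theta$. Thus a minimal solution modifies all of $Q$ exactly when the diameter is less than $\theta$.

## 6. A lower bound for black-box searches

In this section, we show that properties (P1)–(P3) alone do not allow a search with $O(D+\log M)$ calls. A *black-box search* learns only whether each call succeeds. It may use the initial certificate at any threshold, and a certificate returned for $t$ at any threshold at least $t$. The result concerns this model and is not a time lower bound for problem (2).

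**Theorem 6.1.** *For $M=2^D$, every deterministic black-box search makes $\Omega(D\log D/\log\log D)$ calls on some staged test of depth $D$.*

Theorem 3.4 gives $O(D\log D)$ calls in this case, so it is optimal up to a factor $O(\log\log\log M)$.

**Proof.** Let $D$ be large and put $K=\lfloor\log D/(2\log\log D)\rfloor$. Then $K\ge4$ and $D^{1/K}\ge\log^2D$. We describe an adversary that leaves the answer undetermined after at most $KD/8$ calls.

The adversary keeps integers $L$ and $B$, initially zero, and an initially empty list of *tokens* $(t_i,k_i)$, $1\le i\le r$, such that

$$M=t_0>t_1>\dots>t_r>L,\qquad D=k_0\ge k_1\ge\dots\ge k_r>B.$$

The pair $(t_0,k_0)$ is not a token. For $t\ge L$, put

$$\gamma(t)=\max\big(\{B\}\cup\{k_i:0\le i\le r,\ t_i\le t\}\big).$$

The adversary ensures that all failed calls had thresholds below $L$, and that every certificate usable at $t\ge L$ has level at most $\gamma(t)$.

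A call with $t<L$ fails. A call with $t\ge L$ and a certificate of level $k<D$ is answered as follows.

1. If $k<\gamma(t)$, the call succeeds.
2. If $k=\gamma(t)>B$, the call succeeds, and all tokens of level $k$ move to level $k+1$.
3. If $k=\gamma(t)=B$, put $t'=L+\lfloor(t_r-L)/K\rfloor$. If $t<t'$, the call fails and $L$ becomes $t'$. Otherwise, the call succeeds and the token $(t',B+1)$ is appended.

Give token $i$ the weight $(k_i-B)^{1/K}$. For an integer $y\ge0$, let $S_y$ be the total weight of the tokens of level at most $B+y$. After each call, repeat the following operation while $S_y\ge Ky$ for some $y\ge1$: remove those tokens, set $L$ to one more than their largest threshold, and increase $B$ by $y$. This does not decrease $\gamma(t)$ for any remaining $t\ge L$, so both guarantees are preserved. Between calls,

$$S_y<Ky\quad\text{for all }y\ge1.\tag{7}$$

*The value $B$ stays small.* Let $\Psi$ be $KB$ plus the total weight. Rule 3 increases $\Psi$ by at most one. In Rule 2, put $y=k-B$. The affected tokens weigh less than $Ky$, and their weights are multiplied by

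$$(1+1/y)^{1/K}\le1+1/(Ky).$$

Thus $\Psi$ again increases by at most one. A removal does not increase $\Psi$. Consequently, $\Psi\le KD/8$ and $B\le D/8$. In particular, a token of level $D$ is never removed.

*There are few tokens.* Between calls, summation by parts and (7) give

$$r=\sum_{y=1}^D(S_y-S_{y-1})y^{-1/K}\le K\sum_{y=1}^Dy^{-1/K}\le2KD^{1-1/K}\le\frac{2KD}{\log^2D}.$$

A call adds at most one token. Hence $r\log(2K)=o(D)$ at all times.

*Many thresholds remain.* Put $\lambda_i=t_i-L$, and let $f$ count the increases of $L$. Each increase either comes from a failure in Rule 3 or removes a token created by a success in Rule 3. Thus $f\le KD/8$. We prove inductively that

$$\lambda_i\le\lambda_{i-1}/K\quad(1\le i\le r),\qquad
\lambda_i\ge M(2K)^{-i}(1-2/K)^f\quad(0\le i\le r).\tag{8}$$

Since $1-2/K\ge2^{-4/K}$, the second inequality implies $\lambda_i\ge2^{D/2-o(D)}\ge K$.

A new token has $\lambda_{r+1}=\lfloor\lambda_r/K\rfloor$, which lies between $\lambda_r/(2K)$ and $\lambda_r/K$. An increase of $L$ preserves the first inequality in (8). For every surviving index $i$, that increase is at most $\lambda_i/K+1\le2\lambda_i/K$, so it also preserves the second. This proves (8), and with it the required ordering of the thresholds.

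All failures have occurred below $L$. All level-$D$ certificates have been returned at thresholds at least $t_r>L$. Therefore both $L$ and $L+1$ remain possible values of the least feasible threshold. ∎

## 7. Conclusion

For integer costs and bounds, the IMCF problem under the bottleneck-type weighted Hamming distance can be solved with $O(\log(nC)\log\log n)$ scaling steps. This saves a factor of order $\log n/\log\log n$ over binary search. A deterministic search cannot remove the remaining overhead using only (P1)–(P3). Whether a method that inspects the potentials can do so remains open.
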